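# Sampling Theorems for Probability Currents of Nondegenerate Diffusions: Rates Independent of Stiffness and a Lipschitz Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-Order Trajectory Matching (FTM) fits the probability current velocity of a diffusion to $N$ trajectories recorded at time step $h$. Its existing analysis is informative only if $h$ resolves the drift. We study when this requirement can be dropped, for diffusions with nondegenerate noise.

For time-independent coefficients, Lipschitz current observables are recovered with bias $O(\sqrt h)$. The system enters the constant only through its entropy production and total noise intensity. This yields an oracle inequality for the one-step FTM loss.

For arbitrary time-dependent drifts there is a sharp threshold. Take isotropic additive noise, sub-Gaussian marginals and dimension $d\ge2$, and prescribe a concave modulus of continuity for the current velocity. If the modulus is Lipschitz, the minimax squared error is $N^{-2/(d+3)}+h$ up to factors $\log N$. FTM attains this rate, although the minimax errors for drift and score are infinite. For every weaker modulus, the minimax error exceeds a constant for all $N$ and $h$. The obstruction is a *phantom current*: a driven diffusion with arbitrarily small current velocity whose samples are arbitrarily close in total variation to those of a fixed rotating steady state.

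## 1 Introduction

**Overview: Learning currents from data that do not resolve the dynamics.** Jha, Schorlepp, Geissler, Berman and Peherstorfer [1] replace a stochastic system by the ODE of its probability current velocity. This ODE reproduces the time marginals and the mean fluxes. Their method, FTM, learns the velocity from symmetric increments, without estimating drift, diffusion or score.

This raises the question of whether the current velocity is statistically easier to learn than those objects. The question matters for stiff systems. Steep wells and rough potentials create relaxation times far below the interval between stored snapshots, while the currents may remain slow.

**Error bounds that depend on the drift.** Proposition 1 of [1] bounds the error of the loss at one fixed candidate field. Its constants contain the size of the drift and its derivatives. The inference bounds of [1] then assume a uniformly accurate velocity. These results do not bound the error of the trained model, and they lose their content when the drift is unresolved.

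**Our approach: Compare the two directions of time.** The forward and backward increments of a stiff system are both badly biased. We bound their difference without approximating either of them.

For autonomous systems, the two halves of a time step, read outward from its midpoint, have laws that differ only by the entropy production. For driven systems with additive noise and Lipschitz current velocity, we pass to coordinates that follow the current. There the two directions of time are governed by nearly equal Dirichlet forms. If the velocity need not be Lipschitz, tiny displacements can change these forms by order one. We use this to construct currents that appear in the data and are absent from the process.

**Literature review.**

***Estimating currents.*** Frishman and Ronceray [3] analyze projection estimators of stationary current velocities. Bebon, Godec and Rohde [4] prove concentration for continuously observed currents of ergodic diffusions. Minimax rates for the tangent velocity of a curve of marginals are obtained in [5]; that field vanishes in every steady state. The works [2, 6] study flow maps and well-posedness for the resulting ODE. We know of no earlier finite-sample bound for learning current velocities at a fixed time step that is uniform over stiff drifts.

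***Multiscale data and time reversal.*** Drift estimation from multiscale data is sensitive to the sampling rate [7]. Stratonovich integrals can acquire an area correction under homogenization [9], which vanishes for stationary reversible processes [10]. Proposition 1 is a quantitative counterpart of this vanishing for transient, irreversible processes. Its proof uses the forward–backward martingale decomposition of Lyons and Zheng [8]. Folding an interval at its midpoint is related to [11], and bounding odd observables by irreversibility is the idea behind [12].

***Driving that imitates a steady state.*** Driven jump processes can sustain precise currents with little dissipation [13]. For diffusions on a ring, reproducing the true averaged density and current by periodic driving costs extra entropy [14]. Our construction instead reproduces the law of the samples, with a different true current. It combines corrugations in the style of Nash and Kuiper [17] with space-time homogenization [15]. That symmetric coefficients can homogenize to a nonsymmetric matrix is known; see, e.g., [16].

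**Contributions.** All results assume nondegenerate noise.

(a) Bound the sampling error of currents and the excess risk of FTM in terms of dissipation and time-dependent forcing, uniformly over the time-independent part of the drift (Theorem 1).

(b) Prove a fast rate for FTM under additive noise and a Lipschitz current velocity, uniformly over all drifts (Theorem 2).

(c) Construct phantom currents (Theorem 3). Deduce, for isotropic noise, sub-Gaussian marginals and $d\ge2$, that Lipschitz continuity is the exact threshold for uniform learnability, and that FTM is then minimax optimal up to logarithms (Theorem 4).

## 2 Setup, preliminaries, and problem formulation

**Setup.** Consider on $\mathbb R^d$ the SDE
$$dX=b(t,X)\,dt+A(X)\,dW,\qquad t\in[0,1],\qquad \Sigma=AA^\top,\qquad \operatorname{Tr}\Sigma\le\sigma^2,$$
with marginal densities $\rho(t)$. Define
$$v=b-\frac{\nabla\cdot(\Sigma\rho)}{2\rho},\qquad \|\phi\|^2=\mathbb E\int_0^1|\phi(t,X(t))|^2dt,\qquad Q_\phi=\mathbb E\int_0^1(\phi\cdot v)(t,X(t))\,dt .$$
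The current velocity $v$ satisfies $\partial_t\rho+\nabla\cdot(\rho v)=0$. For smooth $\phi$, the current $Q_\phi$ equals $\mathbb E\int\phi\circ dX$.

Throughout, $b$ and $A$ are smooth and globally Lipschitz in $x$, and $\Sigma$ is uniformly positive definite. The density $\rho$ is smooth and positive with finite second moments, and $\|v\|<\infty$. These assumptions are only qualitative. **Unless stated otherwise, constants $C$ depend on $\sigma$ alone.**

A field is *$L$-Lipschitz* if $|\phi(t,x)-\phi(s,y)|\le L(|t-s|+|x-y|)$. We write $Rx=(-x_2,x_1,0,\dots,0)$.

**Data and estimators.** We observe $N\ge2$ independent trajectories at times $t_k=kh$, $0\le k\le K$, where $h=1/K$ and $K\ge2$. Put $X_k=X(t_k)$ and $\phi_k=\phi(t_k,X_k)$, and let $\mathbb E_N$ be the average over trajectories. Set
$$\widehat Q_\phi=\mathbb E_N\sum_{k=0}^{K-1}\frac{\phi_k+\phi_{k+1}}2\cdot(X_{k+1}-X_k),\qquad 
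\widehat J(\phi)=\mathbb E_N\sum_{k=1}^{K-1}\Big[h|\phi_k|^2-\phi_k\cdot(X_{k+1}-X_{k-1})\Big].$$
Up to normalization, $\widehat J$ is the one-step FTM loss of [1] averaged over its random time indices. Let $\hat v$ minimize $\widehat J$ over a finite set $\mathcal V$ of fields, such as networks with finite-precision weights.

**Preliminaries.** We use three standard facts.

- *Time reversal* [18]. The process $X(1-t)$ is a Markov diffusion with diffusion matrix $\Sigma$ and drift $(b-2v)(1-t,\cdot)$.
- *Girsanov's bound.* Suppose a diffusion has the same initial law and diffusion matrix as a well-posed reference diffusion, and their drifts differ by $u$. Its relative entropy with respect to the reference is at most $\frac12\mathbb E\int u^\top\Sigma^{-1}u\,dt$.
- *Two-point bound* [19]. Suppose two data laws have total variation distance at most $1/2$, which holds if their relative entropy is at most $1/2$. If their targets are at distance $\Delta$, every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of them.

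**Problem formulation.** We ask how accurately $Q_\phi$ and $v$ can be learned at given $N$ and $h$ when no bound on $b$ or $\nabla\log\rho$ is available.

## 3 Sampling theorems for first-order trajectory matching

### 3.1 Dissipation controls the sampling error

Write $b=b_0(x)+f(t,x)$, where $b_0$ is any time-independent Lipschitz field. Define the *action*
$$S=\mathbb E\int_0^1\big(v^\top\Sigma^{-1}v+f^\top\Sigma^{-1}f\big)\,dt.$$
For an autonomous system we take $f=0$, and $2S$ is then the total entropy production. Example 1 bounds $S$ for forced Langevin dynamics in an arbitrarily stiff potential.

**Proposition 1.** *For every $L$-Lipschitz field $\phi$,*
$$|\mathbb E\widehat Q_\phi-Q_\phi|\le CL\big(\sqrt{h(1+S)}+hS\big).$$

**Theorem 1.** *Let $L\ge1$ and $hS\le1$. Suppose the fields in $\mathcal V$ are $L$-Lipschitz and bounded by $L$. Put*
$$\varepsilon=\sqrt{1+S}\,\Big(\sqrt{\log(2|\mathcal V|)/N}+\sqrt h\Big).$$
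*Then*
$$\mathbb E\max_{\phi\in\mathcal V}|\widehat Q_\phi-Q_\phi|\le CL\varepsilon,\qquad 
\mathbb E\|\hat v-v\|^2\le\min_{\phi\in\mathcal V}\|\phi-v\|^2+CL^2\varepsilon .$$

The proofs are in Appendices B.2 and B.3. They need no stationarity, mixing, quantitative regularity of $v$, or relation between $N$ and $h$. By Example 2, no estimator of currents improves the term $\sqrt{hS}$ by more than a logarithmic factor when $d\ge2$ and $S\ge1$.

*Remark 1 (partial observation).* Suppose only an orthogonal projection $\Pi X$ is recorded. Apply Theorem 1 to fields $\phi(t,\Pi x)$ with values in the range of $\Pi$. By Pythagoras' theorem, its second inequality holds with $v$ replaced on both sides by $\mathbb E[\Pi v\mid\Pi X(t)]$. This is the current velocity of the observed process, which need not be Markov.

### 3.2 Lipschitz current velocities under arbitrary driving

If the stiff part of the drift depends on time, the action can be large. Regularity of $v$ then replaces it. The unconstrained minimizer of $\mathbb E\widehat J$ at the interior sampling times is
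$$v_h(t,x)=\mathbb E\Big[\frac{X(t+h)-X(t-h)}{2h}\,\Big|\,X(t)=x\Big].$$

**Proposition 2.** *Let $\Sigma$ be constant with condition number $\kappa$, and let $v$ be $L$-Lipschitz with $L\ge1$. Put $\Lambda=L\sqrt\kappa$ and assume $\Lambda h\le1$. Then for $t\in[h,1-h]$,*
$$\|v_h(t)-v(t)\|_{L^2(\rho(t))}\le C\Lambda\sqrt h+CLh\,\|v(t)\|_{L^2(\rho(t))}.$$

**Theorem 2.** *Under the assumptions of Proposition 2, suppose the fields in $\mathcal V$ are $L$-Lipschitz and bounded by $V$. Then*
$$\mathbb E\|\hat v-v\|^2\le C\Big[\min_{\phi\in\mathcal V}\|\phi-v\|^2+\frac{(V^2+\log N)\log(2|\mathcal V|)}N+\Lambda^2(1+\|v\|^2)\,h\Big].$$

The proofs are in Appendices B.4 and B.5. Thus the time step has to resolve only the deformation caused by the current.

### 3.3 Phantom currents and the Lipschitz threshold

Sampling can fail completely when neither the action nor the Lipschitz constant is controlled.

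**Theorem 3.** *There are constants $D\in(3/4,1)$ and $\Omega\in(0,1/4)$ with the following property. For all $N$, $h$ and $\epsilon>0$, there is a planar diffusion with time-dependent drift, $\Sigma=2I$ and $\sup|v|\le\epsilon$ whose data are within total variation distance $\epsilon$ of the data of the stationary process*
$$dX=(-DX+\Omega RX)\,dt+\sqrt{2D}\,dW.\tag{1}$$

The proof is in Appendix B.6. Process (1) is a rotating Ornstein–Uhlenbeck process, the model used to motivate FTM in [1]. Its current velocity is $\Omega Rx$ and its entropy production is $2\Omega^2/D$. The imitating process produces entropy at most $\epsilon^2$.

Now let $\omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Put $L_\omega=\lim_{r\downarrow0}\omega(r)/r\in[1,\infty]$. Let $\mathcal P(\omega)$ consist of all diffusions of Section 2 with $\Sigma=2I$ such that:

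- $|v(t,x)-v(s,y)|\le\omega(r)$ whenever $r=|t-s|+|x-y|\le1$;
- $|v(t,0)|\le1$ and $\mathbb Ee^{|X(t)|^2/4}\le2^d$ for all $t$.

Define the minimax risk over all estimators by
$$\mathcal R(\omega)=\inf_{\tilde v}\sup_{\mathcal P(\omega)}\mathbb E\|\tilde v-v\|^2 .$$

**Theorem 4.** *Let $d\ge2$.*

*(i) If $L_\omega<\infty$ and $L_\omega h\le1$, then*
$$c\Big(N^{-\frac2{d+3}}+\frac h{\log N}\Big)\le\mathcal R(\omega)\le C\Big(N^{-\frac2{d+3}}\log N+h\Big),$$
*where $c,C>0$ depend only on $d$ and $L_\omega$. FTM over a suitable finite set of $L_\omega$-Lipschitz fields attains the upper bound.*

*(ii) If $L_\omega=\infty$, then $\mathcal R(\omega)\ge c$ for all $N$ and $h$, with an absolute constant $c>0$.*

*(iii) For every $\omega$, the minimax risk over the members of $\mathcal P(\omega)$ with time-independent drift tends to zero as $N\to\infty$ and $h\to0$, at any relative speed.*

*(iv) For all $\omega$, $N$ and $h$, the minimax risks for $b$ and for $\nabla\log\rho$ in the norm $\|\cdot\|$ are infinite, even over time-independent drifts.*

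The proof is in Appendix B.7. Part (ii) covers all Hölder exponents below one and the log-Lipschitz modulus. Parts (i) and (iv) show that the current velocity is learnable on a class where its two constituents are not.

### 3.4 From training error to inference error

Let $\hat x'=\hat v(t,\hat x)$ with $\hat x(0)\sim\rho(0)$. Given the training data, let $\hat\rho(t)$ be the law of $\hat x(t)$.

**Corollary 1.** *Suppose $\hat v$ is $L$-Lipschitz and bounded by $V$, and $\phi$ is $1$-Lipschitz and bounded by $1$. Then*
$$\sup_tW_2(\hat\rho(t),\rho(t))\le e^L\|\hat v-v\|,\qquad 
\Big|\int_0^1\!\!\int\phi\cdot\hat v\,d\hat\rho(t)\,dt-Q_\phi\Big|\le\big(1+(V+L)e^L\big)\|\hat v-v\|.$$

This is the usual Grönwall argument, recalled in Appendix B.8. Together with Theorem 1 or 2, it bounds both inference errors of [1] in terms of the training data, without assuming uniform accuracy of $\hat v$.

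## 4 Conclusions and limitations

For nondegenerate diffusions, FTM can learn currents at time steps that do not resolve the drift. Bounded action suffices, and under additive noise so does a Lipschitz current velocity. For unrestricted driving in $d\ge2$, no weaker modulus of continuity suffices for any estimator.

*Limitations.* (i) Degenerate noise is not covered, which excludes the Duffing and finitely forced PDE examples of [1]. (ii) The results concern exact minimizers of the empirical loss. (iii) Logarithmic gaps remain in Theorem 4(i). (iv) The rollout bound retains the factor $e^L$. (v) The rates are worst-case, and a fixed smooth system can have a smaller discretization error.

## A Illustrative examples

**Example 1 (arbitrarily stiff potentials).** Let $\Sigma=2I$, $b=-\nabla U(x)+f(t,x)$, and let $\pi\propto e^{-U}$ be a probability density. Then $v=f-\nabla\log(\rho/\pi)$, and the entropy dissipation identity reads
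$$\mathrm{KL}(\rho(1)|\pi)-\mathrm{KL}(\rho(0)|\pi)=\mathbb E\int_0^1v\cdot(f-v)\,dt.$$
Young's inequality gives $\|v\|^2\le2\,\mathrm{KL}(\rho(0)|\pi)+\|f\|^2$. Therefore
$$S\le\mathrm{KL}(\rho(0)|\pi)+\|f\|^2,$$
and no derivative of $U$ appears.

**Example 2 (a hidden rotation).** For $d\ge2$ and $\lambda\ge1$, consider the two stationary processes
$$dX=(-\lambda X\pm\varpi RX)\,dt+\sqrt2\,dW.$$
Both have marginals $\mathcal N(0,I/\lambda)$. Their velocities are $v_\pm=\pm\varpi Rx$, and their action is $\varpi^2/\lambda$.

The transitions are Gaussian, with means $e^{-\lambda h}e^{\pm\varpi hR}x$ and covariance $(1-e^{-2\lambda h})I/\lambda$. The means differ by at most $2\varpi he^{-\lambda h}|Rx|$, and $\mathbb E|RX|^2=2/\lambda$. Summing over the $N/h$ transitions bounds the relative entropy of the data by
$$\frac{4N\varpi^2h}{e^{2\lambda h}-1}.\tag{2}$$

Given $S\ge1$, take $\lambda h=\log(8NS)$ and $\varpi^2=\lambda S$. Then (2) is below $1/2$. The bounded $1$-Lipschitz field $\phi=Rx/\max(1,|Rx|)$ has opposite currents under the two processes, of size at least $c\varpi/\lambda$. By the two-point bound, every estimator of $Q_\phi$ has mean error at least
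$$c\sqrt{hS/\log(8NS)}$$
for one of these autonomous systems of action $S$.

## B Proofs

### B.1 Forward and backward martingales

Write $\int_k$ for the integral over $[t_k,t_{k+1}]$ along $X$, and let $S_k$ be the contribution of this interval to $S$. Put
$$\Delta_k=X_{k+1}-X_k,\qquad M_k=\Delta_k-\int_kb,\qquad M_k'=\Delta_k-\int_k(2v-b).$$
Then $\Delta_k=\int_kv+\frac12(M_k+M_k')$.

The variable $M_k$ is an increment of a forward martingale. By time reversal, $M_k'$ is an increment of a backward martingale, so it has mean zero given $(X(t))_{t\ge t_{k+1}}$. The trace of each bracket grows at rate at most $\sigma^2$.

For such a martingale $M$, Itô's formula shows that $\cosh(\mu|M_t|)e^{-\mu^2\sigma^2t/2}$ is a supermartingale (cf. [20]). Set $m_k=|M_k|+|M_k'|$ and $a_k=\int_k|v|$. Then
$$|\Delta_k|\le m_k+a_k,\qquad \mathbb P(m_k>x)\le4e^{-x^2/(8\sigma^2h)},\qquad \mathbb Ea_k^2\le h\,\mathbb E\int_k|v|^2\le\sigma^2hS_k.\tag{3}$$
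In particular $\mathbb Em_k^4\le Ch^2$. The same decomposition on subintervals gives
$$\mathbb E|X(s)-X(t)|^2\le Ch(1+S_k),\qquad s,t\in[t_k,t_{k+1}].\tag{4}$$
Finally, with $\bar\phi_k=(\phi_k+\phi_{k+1})/2$,
$$\bar\phi_k\cdot\Delta_k=\bar\phi_k\cdot\int_kv+\tfrac12\phi_k\cdot M_k+\tfrac12\phi_{k+1}\cdot M_k'+\tfrac14(\phi_{k+1}-\phi_k)\cdot(M_k-M_k').\tag{5}$$

### B.2 Proof of Proposition 1

Call a functional of the path on $[t_k,t_{k+1}]$ *odd* if it changes sign when time is reflected about the midpoint.

**Lemma 1.** *There is a functional $\theta$ with $|\theta|\le1$ and $\mathbb E\theta^2\le5S_k$ such that $\mathbb EF=\mathbb E[F\theta]$ for every odd integrable $F$.*

*Proof.* Let $P$ be the law of the path. Given the midpoint, its two halves are independent. Read outward from the midpoint, they have drifts $b_0+f$ and $b_0+f-2v$.

Let $\Gamma$ be the law with the same midpoint distribution and conditionally independent halves that both have drift $b_0$. It is invariant under reflection. Girsanov's bound gives $\mathrm{KL}(P|\Gamma)\le\frac52S_k$.

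Let $\bar P$ be the average of $P$ and its reflection, and write $dP/d\bar P=1+\theta$. Then $\theta$ is odd and $|\theta|\le1$. Even functionals have the same mean under $P$ and $\bar P$. Since $d\bar P/d\Gamma$ is even,
$$\mathrm{KL}(P|\Gamma)=\mathrm{KL}(P|\bar P)+\mathrm{KL}(\bar P|\Gamma)\ge\tfrac12\bar{\mathbb E}\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big]\ge\tfrac12\mathbb E\theta^2.$$
For odd $F$ we have $\bar{\mathbb E}F=0$, and $F\theta$ is even. Hence $\mathbb EF=\bar{\mathbb E}[F\theta]=\mathbb E[F\theta]$. ∎

*Proof of Proposition 1.* Put $G_k=\int_kb_0$, so that $M_k-M_k'=2\int_k(v-f)-2G_k$. The two middle terms of (5) have mean zero. Thus
$$\mathbb E[\bar\phi_k\cdot\Delta_k]-\mathbb E\int_k\phi\cdot v=\mathbb E\int_k(\bar\phi_k-\phi)\cdot v+\tfrac12\mathbb E\Big[(\phi_{k+1}-\phi_k)\cdot\int_k(v-f)\Big]-\tfrac12\mathbb E[(\phi_{k+1}-\phi_k)\cdot G_k].$$
By (4) and Cauchy–Schwarz, the first two terms are bounded by $CLh(\sqrt{S_k}+S_k)$.

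For the third term, let $a_k'=\int_k(|v|+|f|)$. Then $|G_k|\le m_k+a_k'$ and $\mathbb E(a_k')^2\le ChS_k$. Replacing $\phi_{k+1}$ by $\phi(t_k,X_{k+1})$ costs at most $CLh^{3/2}(1+\sqrt{S_k})$. It leaves the mean of
$$F=\big(\phi(t_k,X_{k+1})-\phi(t_k,X_k)\big)\cdot G_k.$$
This functional is odd because $b_0$ does not depend on time. Also $|F|\le2L(m_k^2+(a_k')^2)$. Lemma 1 gives
$$|\mathbb EF|\le2L\Big(\sqrt{\mathbb Em_k^4\;\mathbb E\theta^2}+\mathbb E(a_k')^2\Big)\le CLh(\sqrt{S_k}+S_k).$$
Sum over $k$ and use $h\sum_k\sqrt{S_k}\le\sqrt{hS}$. ∎

### B.3 Proof of Theorem 1

Put $\ell_N=\sqrt{\log(2|\mathcal V|)/N}$ and sum (5) over $k$. The sums $\sum\phi_k\cdot M_k$ and $\sum\phi_{k+1}\cdot M_k'$ are forward and backward stochastic integrals with brackets at most $\sigma^2L^2$. They are therefore sub-Gaussian. The expected maximum over $\mathcal V$ of the absolute values of their empirical means is at most $CL\ell_N$.

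Let $U_\phi$ be the sum of the remaining terms. If $m_k\le a_k$, use $|\phi_{k+1}-\phi_k|\le2L$. Otherwise use $|\phi_{k+1}-\phi_k|\le L(h+2m_k)$. This gives the envelope
$$|U_\phi|\le CL\sum_k(a_k+hm_k+m_k^2),$$
whose $L^2$ norm is at most $CL\sqrt{1+S}$ by (3). Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_{\mathcal V}|(\mathbb E_N-\mathbb E)U_\phi|\le CL\sqrt{1+S}\,\ell_N.$$
Proposition 1 and $hS\le1$ now prove the first claim.

For the second, define
$$\|\phi\|_N^2=\mathbb E_N\,h\sum_{k=1}^{K-1}|\phi_k|^2,\qquad \|\phi\|_h^2=h\sum_{k=1}^{K-1}\|\phi(t_k)\|_{L^2(\rho(t_k))}^2.$$
Rearranging the loss gives
$$\widehat J(\phi)=\|\phi\|_N^2-2\widehat Q_\phi+\mathbb E_N[\phi_0\cdot\Delta_0+\phi_K\cdot\Delta_{K-1}].$$
By (4), the last term has expected maximum modulus at most $CL\sqrt{h(1+S)}$. Also by (4), $\|\phi\|_h^2$ differs from $\|\phi\|^2$ by at most $CL^2\sqrt{h(1+S)}$. Hoeffding's lemma gives $\mathbb E\max_{\mathcal V}\big|\|\phi\|_N^2-\|\phi\|_h^2\big|\le CL^2\ell_N$. Hence
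$$\mathbb E\max_{\mathcal V}\big|\widehat J(\phi)-(\|\phi-v\|^2-\|v\|^2)\big|\le CL^2\varepsilon.$$
Since $\hat v$ minimizes $\widehat J$, the second claim follows. ∎

### B.4 Proof of Proposition 2

Fix $t$, and write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(\rho(t))$. Let $\Phi_s$ be the flow of $v$ from time $t$ to time $t+s$. It pushes $\rho(t)$ to $\rho(t+s)$. Define
$$\Sigma_s=(D\Phi_s)^{-1}\Sigma(D\Phi_s)^{-\top},\qquad \mathcal E_s(g,\zeta)=\tfrac12\int\nabla g\cdot\Sigma_s\nabla\zeta\;\rho(t)\,dy.$$
We sum over components for vector-valued functions and write $\mathcal E_s(g)=\mathcal E_s(g,g)$.

The matrix $\Sigma^{-1/2}Dv\,\Sigma^{1/2}$ has operator norm at most $\Lambda$. Grönwall's lemma therefore gives
$$e^{-2\Lambda|s|}\Sigma\preceq\Sigma_s\preceq e^{2\Lambda|s|}\Sigma.\tag{6}$$
In particular $\mathcal E_s(F)\le C\operatorname{Lip}(F)^2$ for $|s|\le h$ and $F:\mathbb R^d\to\mathbb R^d$.

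For smooth Lipschitz $F$ and $r\in[0,h]$, put
$$g^\pm(r,y)=\mathbb E\Big[F\big(\Phi_{\pm h}^{-1}X(t\pm h)\big)\,\Big|\,X(t\pm(h-r))=\Phi_{\pm(h-r)}(y)\Big],\qquad P^\pm F=g^\pm(h).$$
The forward and reversed generators are $\pm v\cdot\nabla+\frac1{2\rho}\nabla\cdot(\rho\Sigma\nabla)$. The change of variables removes their transport parts. The backward Kolmogorov equations become
$$\frac d{dr}\langle g^\pm,\zeta\rangle_t=-\mathcal E_\pm(g^\pm,\zeta),\qquad g^\pm(0)=F,\qquad \mathcal E_\pm:=\mathcal E_{\pm(h-r)}.$$
Both drifts $b$ and $b-2v$ are Lipschitz, so $g^\pm$ are Lipschitz in $y$, uniformly in $r$. The equations therefore extend from test functions to all $\zeta\in H^1(\rho(t))$, and the usual energy identities hold.

First,
$$\frac d{dr}\|g^\pm-F\|_t^2=-2\mathcal E_\pm(g^\pm,g^\pm-F)\le\mathcal E_\pm(F)-\mathcal E_\pm(g^\pm).$$
Integration gives
$$\|P^\pm F-F\|_t^2+\int_0^h\mathcal E_\pm(g^\pm)\,dr\le Ch\operatorname{Lip}(F)^2.\tag{7}$$
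Second, let $w=g^+-g^-$. By (6) and Young's inequality,
$$\frac d{dr}\|w\|_t^2=-2\mathcal E_+(w)-2(\mathcal E_+-\mathcal E_-)(g^-,w)\le C\Lambda^2h^2\,\mathcal E_-(g^-).$$
Together with (7), this gives
$$\|P^+F-P^-F\|_t\le C\Lambda h^{3/2}\operatorname{Lip}(F).\tag{8}$$

Now $2hv_h(t)=P^+\Phi_h-P^-\Phi_{-h}$. The maps $F_\pm=\Phi_{\pm h}-\mathrm{id}$ satisfy $\operatorname{Lip}(F_\pm)\le2Lh$, and
$$2hv_h(t)-(F_+-F_-)=(P^+-P^-)\mathrm{id}+(P^+F_+-F_+)-(P^-F_--F_-).$$
By (7) and (8), the right side has norm at most $C\Lambda h^{3/2}$. Finally, $|F_\pm\mp hv(t)|\le CLh^2(1+|v(t)|)$ pointwise. Dividing by $2h$ completes the proof. ∎

### B.5 Proof of Theorem 2

Let $\phi_*$ minimize $\|\phi-v\|$ over $\mathcal V$, and put $\hat g=\hat v-\phi_*$. We use the norms of Appendix B.3 and abbreviate
$$\mathcal D=\frac{(V^2+\log N)\log(2|\mathcal V|)}N+\Lambda^2(1+\|v\|^2)h.$$

*Step 1: the basic inequality.* Define
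$$\xi_k^\pm=\pm\big(X_{k\pm1}-\mathbb E[X_{k\pm1}\mid X_k]\big),\qquad Z^\pm(g)=\mathbb E_N\sum_{k=1}^{K-1}g_k\cdot\xi_k^\pm.$$
Then $\widehat J(\phi)=\|\phi\|_N^2-2\langle\phi,v_h\rangle_N-Z^+(\phi)-Z^-(\phi)$. From $\widehat J(\hat v)\le\widehat J(\phi_*)$ and Young's inequality,
$$\tfrac12\|\hat g\|_N^2\le2\|\phi_*-v_h\|_N^2+Z^+(\hat g)+Z^-(\hat g).\tag{9}$$

*Step 2: the noise terms.* We use self-normalization as in [21]. By the Markov property, $\xi_k^+$ and $\xi_k^-$ are martingale differences in the forward and backward directions. Fix a sign and put $w_k=|\xi_k|^2+\mathbb E[|\xi_k|^2\mid X_k]$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give, for each fixed $g$ and $\mu>0$,
$$\mathbb E\exp\Big(\mu NZ(g)-\tfrac12\mu^2N\,\mathbb E_N\sum_k|g_k|^2w_k\Big)\le1.$$
Sum over $g\in\mathcal V-\phi_*$ and apply Jensen's inequality:
$$\mathbb EZ(\hat g)\le\frac{\log|\mathcal V|}{\mu N}+\frac\mu2\,\mathbb E\,\mathbb E_N\sum_k|\hat g_k|^2w_k.$$

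Let $\Theta=16\sigma^2\log N$ and $e_k=(|X_{k\pm1}-X_k|^2-\Theta h)_+$. Then
$$w_k\le5\Theta h+2e_k+3\,\mathbb E[e_k\mid X_k].$$
By (3),
$$\sum_k\mathbb Ee_k\le\sum_k\mathbb E(2m_k^2-\Theta h)_++2\sum_k\mathbb Ea_k^2\le\frac CN+2h\|v\|^2.$$
Take $\mu=1/(20\Theta+V^2)$ and use $|\hat g|\le2V$. This yields $\mathbb EZ^\pm(\hat g)\le\frac18\mathbb E\|\hat g\|_N^2+C\mathcal D$. With (9),
$$\mathbb E\|\hat g\|_N^2\le8\|\phi_*-v_h\|_h^2+C\mathcal D.\tag{10}$$

*Step 3: the population norm.* For fixed $g$, the variable $U=h\sum_k|g_k|^2$ lies in $[0,4V^2]$. From $e^{-x}\le1-x/2$ on $[0,1]$ we get $\mathbb E\exp\big((\frac12\mathbb EU-U)/(4V^2)\big)\le1$. Multiplying over trajectories, summing over $g$ and applying Jensen's inequality gives
$$\mathbb E\|\hat g\|_h^2\le2\,\mathbb E\|\hat g\|_N^2+8V^2\log|\mathcal V|/N.\tag{11}$$

*Step 4: continuous time.* Let $\phi\in\mathcal V$ and $|s-t|\le h$. Coupling $\rho(s)$ and $\rho(t)$ by the flow of $v$ gives $1+\|v(s)\|_s\le C(1+\|v(t)\|_t)$ and
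$$\big|\,\|(\phi-v)(s)\|_s-\|(\phi-v)(t)\|_t\big|\le CLh\,(1+\|v(t)\|_t).$$
Thus each of $\|\phi-v\|^2$ and $\|\phi-v\|_h^2$ is at most four times the other plus $C\mathcal D$. Proposition 2 also gives $\|v_h-v\|_h^2\le C\mathcal D$. Combining these bounds with (10), (11) and the triangle inequality proves the theorem. ∎

### B.6 Proof of Theorem 3

Notation in this subsection is local. Let $\gamma$ be the standard Gaussian density on $\mathbb R^2$, and put
$$\operatorname{div}_\gamma F=\nabla\cdot F-y\cdot F,\qquad \mathcal G_ag=\operatorname{div}_\gamma(a\nabla g).$$
If $a(t,y)$ is symmetric and positive definite, the diffusion with generator $\mathcal G_a$ started from $\gamma$ has marginals $\gamma$ and zero current. We choose $a$ so that its samples imitate (1), and so that a small deformation makes its noise additive. Throughout, $N$ and $h$ are fixed.

*Step 1: an explicit traveling wave.* Fix a smooth $1$-periodic function $\eta_0$ with values in $[0,1]$ that vanishes near the integers and is not identically zero. For a small absolute constant $p_0>0$, put
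$$\eta=\eta_0(t/h),\qquad p=p_0\eta^2,\qquad q=p(1-p^2)^{-1/4},\qquad D_t=1-\eta^2/4,\qquad \Omega_t=pq/4.$$
Primes denote derivatives in a $2\pi$-periodic variable $z$, and $\langle\cdot\rangle$ is the mean over $z$. Define
$$u=p\sin z,\qquad w=-q\cos z,\qquad s=\frac{2D_t+u}{1+u'},\qquad e=\frac{pq}2+w-sw',$$
$$c_1=\frac{s+e}2,\quad c_2=\frac{s-e}2,\qquad \chi_1=\frac{u+w}2,\quad \chi_2=\frac{u-w}2,\qquad F_{ij}=c_i(\delta_{ij}+\chi_j').$$
Substitution shows that $F_{1j}+F_{2j}=c_j+s\chi_j'$ differs from $\chi_j$ by a constant in $z$. Hence
$$(F_{1j}+F_{2j})'=\chi_j'.\tag{12}$$

We compute $\langle F\rangle$ in the basis $n=(1,1)$, $\tau=(1,-1)$. With $\varrho=\sqrt{1-p^2}$, we have
$$\Big\langle\frac1{1+p\cos z}\Big\rangle=\frac1\varrho,\qquad p^2\Big\langle\frac{\sin^2z}{1+p\cos z}\Big\rangle=1-\varrho,\qquad q^2=\frac{p^2}\varrho.$$
Terms odd in $z$ have mean zero, so
$$\begin{aligned}
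n\cdot\langle F\rangle n&=\langle s(1+u')\rangle=2D_t,\\
n\cdot\langle F\rangle\tau&=\langle e+sw'\rangle=pq/2,\\
\tau\cdot\langle F\rangle n&=\langle e(1+u')\rangle=pq/2+\langle wu'\rangle-\langle uw'\rangle=-pq/2,\\
\tau\cdot\langle F\rangle\tau&=\langle s+ew'\rangle=\langle s(1-w'^2)\rangle=2D_t\Big(\frac1\varrho-\frac{1-\varrho}\varrho\Big)=2D_t.
\end{aligned}$$
Therefore $\langle F\rangle=D_tI+\Omega_tR$, and
$$\mathcal G_{\langle F\rangle}=D_t(\Delta-y\cdot\nabla)+\Omega_t\,Ry\cdot\nabla.$$
The two operators on the right commute. Over each sampling interval, this generator thus has the transition law of (1), where $D$ and $\Omega$ are the averages of $D_t$ and $\Omega_t$ over a period. These averages do not depend on $h$ and lie in the stated ranges.

Each $c_j$ is smooth in $(\eta^2,z)$ and equals $1$ at $\eta=0$. Moreover $(1-c_j)/\eta^2=\frac14+O(p_0)$. Fix $p_0$ so that this ratio lies in $[0.2,0.3]$. Then
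$$\alpha_j=\sqrt{2/c_j-2}$$
is $\eta$ times a smooth function, and $\alpha_j\le\sqrt{6/7}$.

*Step 2: homogenizing the wave.* Substitute $z=(y_1+y_2)/\ell-t/\ell^2$, and let $c=\operatorname{diag}(c_1,c_2)$. Choose $\iota>0$ so that $\eta=0$ within distance $\iota$ of every sampling time.

On $\mathcal I=[t_k+\iota,t_{k+1}-\iota]$, let $g$ solve $(\partial_t+\mathcal G_{\langle F\rangle})g=0$ with terminal value in $C_c^\infty$. All its spatial derivatives are bounded. Below, error terms are measured in $L^2(\gamma)$, uniformly in $t$, and may depend on $g$.

Put $G=g+\ell\sum_j\chi_j\partial_jg$. Then
$$c\nabla G=F\nabla g+O(\ell),\qquad \partial_tG=\partial_tg-\ell^{-1}\sum_j\chi_j'\partial_jg+O(\ell).$$
By (12),
$$\operatorname{div}_\gamma(F\nabla g)=\ell^{-1}\sum_j\chi_j'\partial_jg+\sum_{i,j}F_{ij}(\partial_i-y_i)\partial_jg.$$
The terms of order $\ell^{-1}$ cancel. Each $F_{ij}-\langle F_{ij}\rangle$ is the $z$-derivative of a periodic function $H$. For smooth $\Psi$,
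$$H'\Psi=\ell\operatorname{div}_\gamma(H\Psi,0)-\ell H(\partial_1-y_1)\Psi.$$
Consequently,
$$(\partial_t+\mathcal G_c)G=O(\ell)+\operatorname{div}_\gamma O(\ell).\tag{13}$$

Let $\zeta$ be a smooth, compactly supported cutoff with values in $[0,1]$ that equals $1$ on $|y|\le1/\ell$. Put $\beta_j=\zeta\alpha_j$ and $\tilde c_j=(1+\beta_j^2/2)^{-1}$. Then $\tilde c=\operatorname{diag}(\tilde c_1,\tilde c_2)$ agrees with $c$ on that ball. Since $\nabla G$ is bounded uniformly in $\ell\le1$, the Gaussian tail bound shows that (13) also holds for $\tilde c$.

*Step 3: realizing the coefficients by corrugations.* For $\delta>0$, define
$$\Phi_t(y)_j=y_j+\delta\,\beta_j(t,y)\sin(y_j/\delta),\qquad a=(D\Phi_t^\top D\Phi_t)^{-1}.$$
Uniformly in $(t,y)$,
$$D\Phi_t=\operatorname{diag}\big(1+\beta_j\cos(y_j/\delta)\big)+O_\ell(\delta).$$
For small $\delta$, the operator norm of $D\Phi_t-I$ is at most $0.95$. Hence $\Phi_t$ is a diffeomorphism and $a\succeq I/4$.

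Since $\tilde c_j(1+\beta_j^2/2)=1$, the function
$$\psi_j(t,y,\vartheta)=\int_0^\vartheta\big[\tilde c_j(1+\beta_j\cos r)^2-1\big]\,dr$$
is periodic in $\vartheta$. Put $G^\delta=G+\delta\sum_j\psi_j(t,y,y_j/\delta)\,\partial_jG$. Differentiation gives
$$a\nabla G^\delta=\tilde c\nabla G+O_\ell(\delta),\qquad \partial_tG^\delta=\partial_tG+O_\ell(\delta).$$
Thus $(\partial_t+\mathcal G_a)G^\delta=r_0+\operatorname{div}_\gamma r_1$, where $r_0$ and $r_1$ are $O(\ell)+O_\ell(\delta)$. Also $G^\delta=g$ at both ends of $\mathcal I$.

*Step 4: convergence of the data.* Let $Y$ be the diffusion with generator $\mathcal G_a$ and $Y(0)\sim\gamma$. Let $E$ be the difference between $G^\delta$ and the solution of the backward equation of $Y$ with the same terminal value. Since $a\succeq I/4$,
$$-\frac d{dt}\|E\|_{L^2(\gamma)}^2\le\|E\|_{L^2(\gamma)}^2+\|r_0\|_{L^2(\gamma)}^2+2\|r_1\|_{L^2(\gamma)}^2.$$
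Let $P^{\ell,\delta}$ and $P$ be the transition operators of $\mathcal G_a$ and $\mathcal G_{\langle F\rangle}$ over $\mathcal I$. Both are contractions of $L^2(\gamma)$. Grönwall's lemma and density of $C_c^\infty$ show that $P^{\ell,\delta}\to P$ strongly, as first $\delta\to0$ and then $\ell\to0$.

On the two remaining intervals of length $\iota$, both transition operators equal $T=e^{\iota(\Delta-y\cdot\nabla)}$, which is Hilbert–Schmidt. Expanding in its eigenbasis and using dominated convergence gives
$$\|T(P^{\ell,\delta}-P)T\|_{\mathrm{HS}}\to0.$$
This norm is the $L^2(\gamma\otimes\gamma)$ distance between the transition densities relative to $\gamma$. It bounds the total variation distance between the laws of consecutive pairs of samples.

Both sampled processes are Markov chains with marginals $\gamma$. The distance between the data laws is therefore at most the sum over all $NK$ transitions. We can thus fix $\ell$ so that this distance is at most $\epsilon$ for all sufficiently small $\delta$.

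*Step 5: the physical process.* Put $X(t)=\Phi_t(Y(t))$. It has the same samples as $Y$, because $\Phi_{t_k}=\mathrm{id}$. Its diffusion matrix is $2D\Phi_t\,a\,D\Phi_t^\top=2I$. Its drift is smooth and equals $-x$ outside a ball, so the assumptions of Section 2 hold.

Since $Y$ has zero current, the Stratonovich chain rule gives
$$v=(\partial_t\Phi_t)\circ\Phi_t^{-1},\qquad \partial_t\Phi_t(y)_j=\delta\,\partial_t\beta_j\,\sin(y_j/\delta).$$
Hence there is a constant $B$, independent of $\delta$, such that
$$|v|\le B\delta,\qquad v\text{ is }B\text{-Lipschitz},\qquad v=0\text{ for }|x|\ge B.\tag{14}$$
Taking $\delta$ small proves the theorem. ∎

### B.7 Proof of Theorem 4

Concavity gives $r\le\omega(r)\le L_\omega r$ on $(0,1]$. In part (i), constants may depend on $d$ and $L_\omega$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$.

*Upper bound in (i).* Every velocity in the class is $L_\omega$-Lipschitz and satisfies $\|v\|\le C$. Put $r_N^2=8\log N$ and $\delta^2=N^{-2/(d+3)}\log N$.

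Consider the $L_\omega$-Lipschitz fields on $[0,1]\times\{|x|\le r_N\}$ with $|\phi(t,0)|\le1$. By [22], this set has a $\delta$-net in the supremum norm with $\log(2|\mathcal V|)\le Cr_N^d\delta^{-(d+1)}$. Extend its members to $\mathbb R^d$ by projecting $x$ onto the ball. They remain $L_\omega$-Lipschitz and are bounded by $V=1+L_\omega r_N$.

The tail assumption gives $\min_{\mathcal V}\|\phi-v\|^2\le2\delta^2+C/N$. Theorem 2 now bounds the risk by
$$C\Big(\delta^2+\frac{(\log N)^{1+d/2}}{N\delta^{d+1}}+h\Big)\le C(\delta^2+h).$$

*Lower bound in (i).* In Example 2 take $\varpi=1$ and $\lambda h=\log(8N)$. Both processes belong to $\mathcal P(\omega)$, and (2) is below $1/2$. Since $\|v_+-v_-\|^2=8h/\log(8N)$, the two-point bound gives the term $h/\log N$.

For the other term, let $\ell=1/\lceil N^{1/(d+3)}\rceil$. Divide $[0,1]^{1+d}$ into cubes of side $\ell$ with lower corners $z_j$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{1+d})$. For signs $\tau_j$, put
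$$\psi_\tau(z)=c_0\ell^2\sum_j\tau_j\,\psi\big((z-z_j)/\ell\big),\qquad v_\tau=\gamma^{-1}R\nabla_x\psi_\tau,\qquad z=(t,x).$$
Since $\nabla\cdot(\gamma v_\tau)=0$, the process with drift $-x+v_\tau$ started from $\gamma$ has marginals $\gamma$ and current velocity $v_\tau$. It belongs to $\mathcal P(\omega)$ when $c_0$ is small.

Changing one sign changes $v_\tau$ on one cube, by a field of squared norm comparable to $c_0^2\ell^{d+3}$. Girsanov's bound makes the corresponding relative entropy at most $Cc_0^2N\ell^{d+3}\le1/2$. Apply the two-point bound to each cube and average over the signs, as in Assouad's lemma [19]. The risk is at least $c\,\ell^{-(d+1)}\ell^{d+3}=c\,\ell^2$.

*Part (ii).* It suffices to treat $d=2$. For larger $d$, append independent stationary coordinates with drift $-x_j$.

Take the process $X$ of Appendix B.6 with $\epsilon=1/4$. Put $X^-(t)=e^{-\Omega tR}X(t)$, and let $X^+$ be its reflection in the first axis. Both have $\Sigma=2I$. The same rotation turns (1) into a reflection-invariant process. Hence the data laws of $X^+$ and $X^-$ are within total variation distance $1/2$.

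By (14), their velocities are $v^\pm=\pm\Omega Rx+w^\pm$. Here $w^\pm$ is $B'$-Lipschitz and bounded by $B'\delta$, with $B'$ independent of $\delta$. Since $L_\omega=\infty$, we have $\omega(2\delta)\ge4B'\delta$ for small $\delta$. By concavity and monotonicity, the increments of $w^\pm$ over distance $r\le1$ are at most
$$B'\min(r,2\delta)\le\omega(r)/2.$$
The increments of $\Omega Rx$ are at most $\omega(r)/4$. Also $|X(t)-Y(t)|\le2\delta$, so the moment condition holds for small $\delta$. Thus $X^\pm\in\mathcal P(\omega)$.

The map $\Phi_t$ has Jacobian at most $4$ and is the identity outside a fixed ball. For small $\delta$, both marginal densities are therefore at least $\gamma/5$. Finally, $\|v^+-v^-\|_{L^2(\gamma\,dt)}\ge2\Omega$ for small $\delta$. The two-point bound in $L^2(\gamma\,dt)$ gives $\mathcal R(\omega)\ge\Omega^2/20$.

*Part (iii).* The velocities in $\mathcal P(\omega)$ are equicontinuous and satisfy $|v|\le2+|x|$. Fix $\epsilon>0$. By the Arzelà–Ascoli theorem and the tail assumption, there is a finite set $\mathcal V$ of bounded Lipschitz fields with $\min_{\mathcal V}\|\phi-v\|^2\le\epsilon$ throughout the class.

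For time-independent drifts, $S=\|v\|^2/2$ is bounded in terms of $d$. Theorem 1 shows that the limit superior of the risk is at most $\epsilon$. Since $\epsilon$ is arbitrary, the risk tends to zero.

*Part (iv).* Consider the stationary processes with drifts $b_\pm=-\lambda(x\mp m)$, where $|m|^2=1/(16\lambda N(K+1))$. They have $v=0$ and $\nabla\log\rho_\pm=b_\pm$, and they belong to $\mathcal P(\omega)$ for large $\lambda$.

The initial state and each transition contribute at most $2\lambda|m|^2$ to the relative entropy, so the total is at most $1/8$. In particular $\int\min(\rho_+,\rho_-)\ge3/4$. The drifts differ by the constant $2\lambda m$. The two-point bound in $L^2(\min(\rho_+,\rho_-)\,dt)$ gives risk at least $c\lambda^2|m|^2$, which tends to infinity with $\lambda$. ∎

### B.8 Proof of Corollary 1

Since $\|v\|<\infty$, the superposition principle [23, Theorem 8.2.1] provides a random absolutely continuous curve with $x'=v(t,x)$ and $x(t)\sim\rho(t)$. Start $\hat x$ from $x(0)$. Grönwall's lemma gives
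$$|\hat x(t)-x(t)|\le e^L\int_0^1|\hat v-v|(s,x(s))\,ds.$$
Taking $L^2$ norms proves the first bound.

The function $\phi\cdot\hat v$ is $(V+L)$-Lipschitz. Replacing $\hat\rho$ by $\rho$ in the current therefore costs at most $(V+L)e^L\|\hat v-v\|$. Replacing $\hat v$ by $v$ then costs at most $\|\hat v-v\|$. ∎
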